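\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\bA}{{\mathbf A}}
\newcommand{\bB}{{\mathbf B}}
\newcommand{\bD}{{\mathbf D}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{remk}[prop]{Remark}
\newtheorem{theo}[prop]{Theorem}

\begin{document}

\title{Density and Concentration of the Spectral Measure for Random Matrices with Semidefinite Coefficients or Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Let $X=A_0+\sum_j\xi_jA_j$, where $A_0$ is any $N\times N$ Hermitian matrix, the $A_j$ are positive semidefinite with $\sum_jA_j^2=\tau^2I$, and the $\xi_j$ are independent with densities bounded by $1$. We prove that the mean spectral measure of $X$ has a density at most $9\sqrt{\ln(2eN)}/\tau$. This noncommutative form of the Rogozin--Ball inequality is optimal, up to the logarithm, for every such family $(A_j)$. From a version without normalization, we deduce density bounds for stable matrices with semidefinite jumps. We also show that the spectral distribution function of an infinitely divisible matrix without Gaussian part, whose L\'evy measure is radially decreasing and carried by semidefinite matrices of rank at most $r$, concentrates at the speed $N/r$, up to logarithms.
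\end{abstract}

\section{Introduction and Statements of Results:}

Following the work of Guionnet and Zeitouni \cite{GZ} on independent entries, Houdr\'e and Xu \cite{HX} began the study of Hermitian matrices whose entries form an arbitrary infinitely divisible, and in particular stable, vector. Such a matrix is a sum of independent jumps, and the jumps need not be related to any basis or symmetry group. The inequalities of \cite{HX} concern Lipschitz test functions. They depend on the size of the L\'evy measure and, in the stable case, they decay polynomially. To count eigenvalues in intervals, and to obtain bounds which do not depend on the scale, one needs information of the opposite kind: how few eigenvalues can a sum of independent matrices put in a short interval?

For $N=1$ the answer is classical. If $\xi_1,\dots,\xi_m$ are independent with densities bounded by $1$, then the density of $\sum_j a_j\xi_j$ is at most $\sqrt2\,(\sum_ja_j^2)^{-1/2}$, by theorems of Rogozin \cite{Rog} and Ball \cite{Ball}. For matrices, a bound on the density of the mean spectral measure is called a Wegner estimate \cite{Weg}. The general estimates for positive semidefinite coefficients (see, e.g., Combes, Hislop and Klopp \cite{CHK}, and Sabri \cite{Sab}) average over one variable at a time, so they do not see that variances add up. Bounds of the right order are known for special structures. Aizenman, Peled, Schenker, Shamis and Sodin \cite{APSSS} obtained them for arbitrary deformations of the GOE and GUE, using rotational invariance (see \cite{PSSS} for block models), and Biane \cite{Bia} for free convolution with the semicircle law.

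We prove here that variances do add up, within a factor $\sqrt{\ln N}$, for every family of positive semidefinite coefficients and all bounded densities. To our knowledge, this was not known even for Gaussian variables and coefficients of rank one. We then return to the infinitely divisible matrices of \cite{HX}.

Let $\mathcal M$ be the space of $N\times N$ complex matrices, with operator norm $\|\cdot\|$ and Hilbert--Schmidt norm $\|\cdot\|_{HS}$, and let $\tr_N=N^{-1}\tr$. Hermitian matrices are ordered as quadratic forms. For such a matrix $X$, we write $|X|=(X^2)^{1/2}$, we denote by $\hat\mu_X(J)=\tr_N\one_J(X)$ the empirical spectral measure, and we set $F_X(x)=\hat\mu_X((-\infty,x])$. The Lebesgue measure of $J\subset\R$ is $|J|$. The letters $c,C$ denote positive universal constants, and throughout
$$L=\ln(2eN).$$
To a finite family $\bA=(A_j)$ of positive semidefinite matrices we attach a seminorm on $\mathcal M$ and a number,
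$$\|M\|_\bA^2=\sum_j\big\|A_j^{1/2}MA_j^{1/2}\big\|_{HS}^2,\qquad
s(\bA)=\Big(\E\Big\|\sum_j\eps_jA_j\Big\|^2\Big)^{1/2},$$
where the $\eps_j$ are independent symmetric signs.

\begin{theo}\label{main}
Let $X=A_0+\sum_{j=1}^m\xi_jA_j$, where $A_0$ is Hermitian, $A_1,\dots,A_m$ are positive semidefinite, and $\xi_1,\dots,\xi_m$ are independent real random variables with densities bounded by $1$. Let $\bA=(A_1,\dots,A_m)$ and $\Sigma=\sum_{j=1}^mA_j^2$, let $\tau>0$, and let $J\subset\R$ be a Borel set.
\begin{itemize}
\item[(i)] Without further assumption,
\begin{equation}\label{e:main}
\big\|\E\,\one_J(X)\big\|_\bA\le96\sqrt{NL}\;|J|.
\end{equation}
\item[(ii)] If $\Sigma\ge\tau^2I$, then
$$\E\hat\mu_X(J)\le\frac{96\sqrt{L\,\tr_N\Sigma}}{\tau^2}\,|J|.$$
\item[(iii)] If $\Sigma=\tau^2I$, then
\begin{equation}\label{e:iso}
\E\hat\mu_X(J)\le\frac{6\,s(\bA)}{\tau^2}\,|J|\le\frac{9\sqrt L}{\tau}\,|J|.
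\end{equation}
\end{itemize}
\end{theo}

The bounds hold at all scales, and they involve neither $A_0$, nor $m$, nor any moment of the $\xi_j$. For instance, in the setting of (iii), $\PP(\|(X-xI)^{-1}\|\ge t)\le18N\sqrt L/(\tau t)$ for all $x\in\R$ and $t>0$.

\begin{remk}
\begin{itemize}
\item[(i)] The estimate (\ref{e:iso}) is optimal, up to the factor $9\sqrt L$, for every family with $\Sigma=\tau^2I$. Indeed, take $A_0=0$ and the $\xi_j$ uniform on $[-1/2,1/2]$. Then $\E\hat\mu_X$ has second moment $\tau^2/12$, so the supremum of its density is at least $1/\tau$.

\item[(ii)] Let the $A_j$ be $m=dN$ projections of rank one with $\sum_jA_j=dI$. Averaging over $\xi_j$ alone bounds each of the $m$ terms of $\|\E\one_J(X)\|_\bA^2$ by $|J|^2$, and bounds the density by $1$. For Gaussian variables, averaging over a common shift bounds the density by $\sqrt{N/d}$. Theorem \ref{main} bounds the sum of all $m$ terms by $CNL|J|^2$, and the density by $9\sqrt{L/d}$. For $d=N$ the gain is of order $\sqrt{N/L}$.

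\item[(iii)] The logarithm in (\ref{e:iso}) comes only from the noncommutative Khintchine inequality, and it disappears whenever $s(\bA)\le C\tau$. Sufficient conditions for this are obtained by applying \cite{BBvH} to the traceless parts of the $A_j$. We do not know whether the logarithm can be removed in general.

\item[(iv)] Semidefiniteness cannot be dropped. If $N=3$, the three matrices $i(e_ke_l^*-e_le_k^*)$, $k<l$, have $\Sigma=2I$, but all their linear combinations are singular.

The factor $\sqrt{\tr_N\Sigma}$ in part (ii) is also needed. Take $N=2$, $A_\pm=v_\pm v_\pm^*$ with $v_\pm=b^{1/2}e_1\pm b^{-1/2}e_2$, $b\ge1$, and $A_0=te_1e_1^*$. Then $\Sigma\ge2I$ and $\sqrt{\tr_N\Sigma}$ is of order $b$, while one eigenvalue tends to $(\xi_++\xi_-)/b$ as $t\to\infty$.
\end{itemize}
\end{remk}

Now let $X$ be an infinitely divisible Hermitian matrix with L\'evy measure $\nu$. We say that $X$ has {\it semidefinite jumps} if $\nu$ is carried by the matrices $u$ such that $u\ge0$ or $u\le0$. This always holds when the jumps have rank one, as for the ensembles of Benaych-Georges and Cabanal-Duvillard \cite{BG,CD}, for graph Laplacians with independent infinitely divisible weights, and for weighted Wishart matrices $\sum_j\xi_jy_jy_j^*$ with fixed vectors $y_j$ and such weights. It does not hold for Wigner matrices with stable entries.

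We call $\nu$ {\it radially decreasing} if
\begin{equation}\label{e:rad}
\nu(B)=\int_S\sigma(d\zeta)\int_0^\infty\one_B(t\zeta)\,k(\zeta,t)\,dt,
\end{equation}
where $\sigma$ is a finite measure on the Hilbert--Schmidt unit sphere $S$ of the Hermitian matrices, and $k$ is measurable, and nonincreasing and right continuous in $t$. These are the L\'evy measures of the $s$-selfdecomposable laws of Jurek \cite{Jur}, which include all selfdecomposable laws. The $\alpha$-stable case is $k(\zeta,t)=t^{-1-\alpha}$. The role of the tail of the L\'evy measure is played by the matrix
$$\Lambda(a)=\int\one_{(a,\infty)}(|u|)\,\nu(du),\qquad a>0.$$

\begin{theo}\label{dens}
Let $X$ be an infinitely divisible Hermitian matrix with semidefinite jumps and radially decreasing L\'evy measure, and let $J\subset\R$ be a Borel set.
\begin{itemize}
\item[(i)] If $\Lambda(a)\ge\theta I$ for some $a,\theta>0$, then
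$$\E\hat\mu_X(J)\le\frac{192\sqrt{L\,\tr_N\Lambda(a)}}{a\theta}\,|J|+Ne^{-\theta/8}.$$
\item[(ii)] If $X$ is $\alpha$-stable, $0<\alpha<2$, and $\Sigma_\alpha:=\int_S|\zeta|^\alpha\sigma(d\zeta)\ge I$, then
$$\E\hat\mu_X(J)\le C(\alpha)\,L^{1/\alpha}\sqrt{\tr_N\Sigma_\alpha}\;|J|,$$
where $C(\alpha)$ depends only on $\alpha$.
\end{itemize}
\end{theo}

\begin{remk}
For a symmetric stable matrix with $\Sigma_\alpha=I$, the spectrum does live on the scale $1$. To see this, split each jump into its spectral parts of modulus above and below a level $K$. The large parts have expected total rank $NK^{-\alpha}/\alpha$, and the sum $Y$ of the small parts satisfies $\E\,\tr_NY^2=K^{2-\alpha}/(2-\alpha)$. Hence $\E\hat\mu_X$ gives mass at least $1/2$ to a bounded interval depending only on $\alpha$. For all these matrices, part (ii) is thus optimal up to the power of $L$.
\end{remk}

The inequality (\ref{e:main}) needs no normalization of the coefficients. For this reason it also yields concentration inequalities in which neither the number nor the size of the jumps appears. For $1\le r\le N$, let $\mathcal C_r$ be the set of positive or negative semidefinite matrices of rank at most $r$.

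\begin{theo}\label{conc}
Assume one of the following.
\begin{itemize}
\item[(i)] $X=A_0+\sum_{j=1}^mU_jZ_j$, where $A_0$ is Hermitian, the $U_j$ are uniform on $[0,1]$, the $Z_j$ are random elements of $\mathcal C_r$, and all these variables are independent.
\item[(ii)] $X$ is infinitely divisible without Gaussian component, and its L\'evy measure is radially decreasing and carried by $\mathcal C_r$.
\end{itemize}
Then, for all $0<\delta\le1$,
\begin{equation}\label{e:conc}
\PP\Big(\sup_{x\in\R}\big|F_X(x)-\E F_X(x)\big|\ge\delta\Big)\le\frac{48}{\delta}\exp\Big\{-\frac{cN\delta^2}{rL^2}\Big\}.
\end{equation}
\end{theo}

\begin{remk}
\begin{itemize}
\item[(i)] By Khintchine's representation of unimodal laws, case (i) contains $A_0+\sum_j\xi_jA_j$ for all $A_j\in\mathcal C_r$ and all independent unimodal $\xi_j$, Gaussian ones included. For such sums, the bounded differences method of Guntuboyina and Leeb \cite{GL} gives the exponent $2N^2\delta^2/(mr^2)$. That exponent stays bounded for the Laplacian of the weighted complete graph, where $m=N(N-1)/2$ and $r=1$.
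\item[(ii)] The exponent in (\ref{e:conc}) is optimal up to the factor $L^2$. This is seen on the block diagonal matrix with blocks $\xi_1I_r,\dots,\xi_{N/r}I_r$, for iid stable $\xi_j$.
\end{itemize}
\end{remk}

Let us indicate where the method comes from. That a positive commutator with a bounded operator controls spectral measures is the theorem of Putnam and Kato \cite{Put,Kat}. Howland \cite{How} applied it to a random operator viewed as a multiplication operator over the probability space; see also Krishna and Stollmann \cite{KS}. Letting the auxiliary operator act on the right is reminiscent of Voiculescu's dual systems in free probability, which Charlesworth and Shlyakhtenko \cite{CS} used to prove regularity. What is new here is the auxiliary operator itself. It is a bounded, monotone, matrix valued substitute for the majority function, evaluated at the $m$ partial Hilbert transforms.

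\section{Proofs:}

We first collect the facts that will be used. The seminorm $\|\cdot\|_\bA$ comes from the form $\sum_j\tr(M^*A_jM'A_j)$. Thus, for $M\ge0$, the Cauchy--Schwarz inequality against $I$ gives
\begin{equation}\label{e:cs}
\tr\Big(M\sum_jA_j^2\Big)\le\|M\|_\bA\Big(\sum_j\tr A_j^2\Big)^{1/2}.
\end{equation}
For $M\ge0$, the quantity $\|M\|_\bA$ is nondecreasing in $M$ and in each $A_j$. Indeed, the Hilbert--Schmidt norm is monotone on positive semidefinite matrices, and $\tr(MAMA)$ is symmetric in $M$ and $A$.

Two inequalities are taken from Tropp \cite[Theorems 1.1 and 1.2]{Tro}. First, if the $B_j$ are Hermitian and $\|\sum_jB_j^2\|\le v^2$, then
\begin{equation}\label{e:tail}
\PP\Big(\Big\|\sum_j\eps_jB_j\Big\|\ge t\Big)\le2Ne^{-t^2/(2v^2)},\qquad t\ge0.
\end{equation}
By integration,
\begin{equation}\label{e:kh}
s(\bB)^2\le2L\,\Big\|\sum_jB_j^2\Big\|.
\end{equation}
Second, if $\Pi$ is a sum of independent matrices lying between $0$ and $I$, and $\E\Pi\ge\theta I$, then
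\begin{equation}\label{e:cher}
\PP\big(\lambda_{min}(\Pi)<\theta/2\big)\le Ne^{-\theta/8}.
\end{equation}
By binomial approximation, (\ref{e:cher}) also holds for sums over a Poisson process of finite intensity.

Our first lemma constructs the substitute for majority. For $\eps\in\{-1,1\}^m$, let $\eps^{j\pm}$ be obtained by setting the $j$th coordinate equal to $\pm1$.

\begin{lem}\label{maj}
Let $\bB=(B_1,\dots,B_m)$ be positive semidefinite matrices with $s=s(\bB)>0$. There are Hermitian matrices $D(\eps)$ and numbers $w_j(\eps)>0$, with $w_j$ not depending on $\eps_j$, such that
$$\|D(\eps)\|\le\frac1s,\qquad D_j(\eps):=\frac{D(\eps^{j+})-D(\eps^{j-})}2\ge\frac{B_j}{w_j(\eps)},\qquad \E w_j\le6s^2.$$
\end{lem}

\noindent{\bf Proof:} For $R>0$ and a Hermitian matrix $Y$, set
$$\Theta_R(Y)=\begin{cases}Y&\text{if }\|Y\|\le R,\\ RI&\text{if }\lambda_{max}(Y)>R,\\ -RI&\text{if }\lambda_{max}(Y)\le R\text{ and }\lambda_{min}(Y)<-R.\end{cases}$$
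Then $-RI\le\Theta_R\le RI$, and $\Theta_R$ preserves the order. Indeed, let $Y\le Y'$. If $\lambda_{max}(Y')>R$, then $\Theta_R(Y')=RI$. Otherwise $\lambda_{max}(Y)\le R$ as well. In that case either $\Theta_R(Y)=-RI$, or $-RI\le Y\le Y'\le RI$ and $\Theta_R$ fixes both matrices.

Let $Y(\eps)=\sum_j\eps_jB_j$ and $y_j(\eps)=\max_\pm\|Y(\eps^{j\pm})\|$, and define
$$D(\eps)=\int_0^\infty\Theta_R(Y(\eps))\frac{2\,dR}{(s+R)^3},\qquad w_j=(s+y_j)^2.$$
We have $\|D\|\le\int_0^\infty2R(s+R)^{-3}dR=1/s$. The difference $\Theta_R(Y(\eps^{j+}))-\Theta_R(Y(\eps^{j-}))$ is positive semidefinite for every $R$, and equals $2B_j$ for $R\ge y_j$. This gives the bound on $D_j$. Finally $\E y_j^2\le2s^2$, so that $\E w_j\le(1+\sqrt2)^2s^2\le6s^2$. \hfill$\Box$

\vspace{.15in}
The next proposition is the core of the paper.

\begin{prop}\label{comm}
Let $X$ be as in Theorem \ref{main}. Assume that $\sum_{j\ge1}A_j$ is invertible and that each $\xi_j$ is uniform on a bounded Borel set $Q_j$ with $|Q_j|=1$. Then the matrix valued measure $M(J)=\E\one_J(X)$ has a density $\rho\ge0$. Moreover, for almost every $x$, all $T\in\mathcal M$ and all positive semidefinite $\bB=(B_1,\dots,B_m)$,
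\begin{equation}\label{e:key}
\sum_{j=1}^m\big\|A_j^{1/2}\rho(x)\,T\,B_j^{1/2}\big\|_{HS}^2\le6\,s(\bB)\,\tr\big(T^*\rho(x)T\big).
\end{equation}
\end{prop}

\noindent{\bf Proof:} Fix $T$, and fix $\bB$ with $s=s(\bB)>0$. We work in $\mathcal H=L^2(\R^m;\mathcal M)$, with $\langle\varphi,\psi\rangle=\int\tr(\varphi^*\psi)\,dq$ and with the unitary Fourier transform $\hat\psi(p)=(2\pi)^{-m/2}\int e^{-ip\cdot q}\psi(q)\,dq$.

Let $S_j$ be the Fourier multiplier ${\rm sign}(p_j)$. It equals $i$ times the Hilbert transform in the $j$th variable, so its kernel in that variable is $i/(\pi(q_j-q_j'))$. Write $\mathcal I_j\psi=\int\psi\,dq_j$. If $\varphi,\psi\in\mathcal H$ vanish for $|q_j|$ large, then $\mathcal I_j\varphi$ and $\mathcal I_j\psi$ belong to $L^2(\R^{m-1};\mathcal M)$, and the form of the kernel gives
\begin{equation}\label{e:hilb}
i\langle\varphi,S_jq_j\psi\rangle-i\langle q_j\varphi,S_j\psi\rangle=\frac1\pi\langle\mathcal I_j\varphi,\mathcal I_j\psi\rangle.
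\end{equation}

Take $D$, $D_j$ and $w_j$ from Lemma \ref{maj}, and regard them as functions of $p$ through $\eps_k={\rm sign}(p_k)$. Define $\bD$ by multiplication {\it on the right},
$$\widehat{\bD\psi}(p)=\hat\psi(p)D(p),$$
and define $\bD_j$ from $D_j$ in the same way. The operator $\bD$ is self-adjoint, has norm at most $1/s$, and commutes with left multiplication by any constant matrix. For each $j$ we can write $\bD=\bD_j'+S_j\bD_j$, where the multipliers of $\bD_j'$ and $\bD_j$ do not depend on $p_j$. These two operators act only on the other variables. They therefore preserve the support in $q_j$, and commute with $q_j$, $S_j$ and $\mathcal I_j$.

Let $X(q)=A_0+\sum_jq_jA_j$ and $Q=\prod_jQ_j$. For a Borel set $J\subset\R$, set
$$\psi_t(q)=e^{itX(q)}\,\one_J(X(q))\,T\,\one_Q(q),\qquad u_{j,t}=\mathcal I_j\psi_t.$$
Then $\|\psi_t\|^2=\tr(T^*M(J)T)$ for all $t$. Since $Q$ is bounded, $t\mapsto\psi_t$ is $C^1$ in $\mathcal H$, with derivative $iX(q)\psi_t$. In the derivative of $\langle\psi_t,\bD\psi_t\rangle$ the contribution of $A_0$ cancels. In the contribution of $q_jA_j$, the part containing $\bD_j'$ cancels too. Applying (\ref{e:hilb}) to $\psi_t$ and $A_j\bD_j\psi_t$, we get
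\begin{align}
\frac d{dt}\langle\psi_t,\bD\psi_t\rangle&=\frac1\pi\sum_j\int_{\R^{m-1}}\tr\big(\hat u_{j,t}^*A_j\hat u_{j,t}D_j\big)\,dp\nonumber\\
&\ge\frac1\pi\sum_j\int_{\R^{m-1}}\frac1{w_j}\big\|A_j^{1/2}\hat u_{j,t}B_j^{1/2}\big\|_{HS}^2\,dp.\label{e:der}
\end{align}

Let $\omega_j(q)=\prod_{k\ne j}\one_{Q_k}(q_k)$. Each factor is real and has $L^2$ norm one, so $|\hat\omega_j|^2dp$ is a product of symmetric probability measures. Under it the signs of the $p_k$ are independent and uniform, whence $\int w_j|\hat\omega_j|^2dp\le6s^2$. Set $K_J(t)=\int_Je^{itx}M(dx)$. By Plancherel's theorem,
$$K_J(t)\,T=\int_Q\psi_t\,dq=\int_{\R^{m-1}}\omega_j\,u_{j,t}\,dq=\int_{\R^{m-1}}\overline{\hat\omega_j}\;\hat u_{j,t}\,dp.$$
The Cauchy--Schwarz inequality and (\ref{e:der}) now give
$$\sum_j\big\|A_j^{1/2}K_J(t)TB_j^{1/2}\big\|_{HS}^2\le6\pi s^2\,\frac d{dt}\langle\psi_t,\bD\psi_t\rangle.$$
Since $|\langle\psi_t,\bD\psi_t\rangle|\le\|\psi_0\|^2/s$, integration in $t$ yields
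\begin{equation}\label{e:smooth}
\int_\R\sum_j\big\|A_j^{1/2}K_J(t)TB_j^{1/2}\big\|_{HS}^2\,dt\le12\pi s\;\tr\big(T^*M(J)T\big).
\end{equation}

Take first $J=\R$ and $T=B_j=I$. As $\sum_jA_j$ is invertible, the Fourier transform of $M$ is square integrable, so $M$ has a density $\rho\in L^1\cap L^2$. For general $J$, $T$ and $\bB$, Plancherel's theorem then shows that the left side of (\ref{e:smooth}) is $2\pi$ times the integral over $J$ of the left side of (\ref{e:key}). Since $J$ is arbitrary, (\ref{e:key}) holds almost everywhere for each pair $(T,\bB)$. Both sides are continuous in $(T,\bB)$, so a countable dense set of pairs provides a common null set. \hfill$\Box$

\vspace{.15in}
The left side of (\ref{e:key}) is a trace, while its right side involves an operator norm. The next lemma chooses $\bB$ so as to bridge the two. The matrix $W$ in its proof solves a matrix Dyson equation of the kind studied in \cite{HRS}.

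\begin{lem}\label{scal}
Let $A_1,\dots,A_m\ge0$ and $\kappa>0$. Assume that, for all $Z\in\mathcal M$ and all $B_1,\dots,B_m\ge0$,
\begin{equation}\label{e:hyp}
\sum_j\tr(Z^*A_jZB_j)\le\kappa\,\Big\|\sum_jB_j^2\Big\|^{1/2}\|Z\|_{HS}^2.
\end{equation}
Then $\sum_j\tr A_j^2\le128\kappa^2N$.
\end{lem}

\noindent{\bf Proof:} Let $\Gamma$ be the maximum of $\|P\|_\bA/\sqrt{\tr P}$ over nonzero orthogonal projections $P$. Since $\|I\|_\bA^2=\sum_j\tr A_j^2$, it is enough to prove that $\Gamma^2\le128\kappa^2$. Compress the $A_j$ to the range of a maximizer. This preserves (\ref{e:hyp}), as well as the seminorm of every matrix supported on that range. We may thus assume that the maximizer is the identity, in some dimension $n$.

Let $b=8\kappa$. On positive definite matrices, the function
$$W\mapsto\tr W-\ln\det W+\frac{\|W\|_\bA^2}{2b^2}$$
has compact sublevel sets. At a minimum, $W^{-1}=I+b^{-2}\sum_jA_jWA_j$. With $B_j=W^{1/2}A_jW^{1/2}$, this reads
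$$\sum_jB_j^2=b^2(I-W).$$
In particular $W\le I$ and $\|\sum_jB_j^2\|\le b^2$. Taking $Z=W^{1/2}$ in (\ref{e:hyp}),
$$b^2\,\tr(I-W)=\sum_j\tr B_j^2=\|W\|_\bA^2\le\kappa bn=8\kappa^2n.$$
Hence $\tr(I-W)\le n/8$, and the projection $P=\one_{(0,1/2)}(W)$ has rank at most $n/4$. Since $0\le I-P\le2W$,
$$\Gamma\sqrt n=\|I\|_\bA\le2\|W\|_\bA+\|P\|_\bA\le2\sqrt8\,\kappa\sqrt n+\frac{\Gamma\sqrt n}2.$$
Therefore $\Gamma\le4\sqrt8\,\kappa$. \hfill$\Box$

\vspace{.15in}\noindent{\bf Proof of Theorem \ref{main}:}

Assume first that we are in the setting of Proposition \ref{comm}. Fix $x$ at which (\ref{e:key}) holds, and write $\rho=\rho(x)$. Take $T=\rho^{-1/2}Z$, with $\rho^{-1/2}$ set to zero on the kernel of $\rho$. By (\ref{e:kh}), the matrices $\rho^{1/2}A_j\rho^{1/2}$ satisfy (\ref{e:hyp}) with $\kappa=6\sqrt{2L}$. Lemma \ref{scal} gives $\|\rho\|_\bA^2\le128\cdot72\,NL=96^2NL$. Consequently, for every continuous $g\ge0$ with compact support,
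\begin{equation}\label{e:g}
\|\E g(X)\|_\bA\le96\sqrt{NL}\int g(x)\,dx.
\end{equation}
If $\Sigma=\tau^2I$, combine (\ref{e:cs}) with (\ref{e:key}) for $T=I$ and $\bB=\bA$:
$$\tau^4(\tr\rho)^2\le N\tau^2\|\rho\|_\bA^2\le6N\tau^2s(\bA)\,\tr\rho.$$
In that case, therefore,
\begin{equation}\label{e:g2}
\E\,\tr_Ng(X)\le\frac{6s(\bA)}{\tau^2}\int g(x)\,dx.
\end{equation}

Both (\ref{e:g}) and (\ref{e:g2}) are preserved when $X$ converges in law, and every law with density at most $1$ is a weak limit of uniform laws on bounded sets of measure $1$. To build these sets, choose in each interval $[k/n,(k+1)/n)$, $-n^2\le k<n^2$, a subinterval whose length is the probability of that interval. Then add an interval starting at $n$ for the remaining mass. If $\sum_jA_j$ is singular, add an independent term $\eta\,\xi_{m+1}I$, drop its contribution to the seminorm, and let $\eta\to0$. So the two inequalities hold in general.

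They extend to indicators of open sets by monotone convergence, and then to indicators of Borel sets by monotonicity and outer regularity. This proves (i) and, together with (\ref{e:kh}), proves (iii). Part (ii) follows from (i) and (\ref{e:cs}). \hfill$\Box$

\vspace{.15in}
We next describe the matrices with L\'evy measure (\ref{e:rad}). Let
$$\nu_0(B)=\int_S\sigma(d\zeta)\int_0^\infty\one_B(t\zeta)\,t\,\big(-d_tk(\zeta,t)\big).$$
By Fubini's theorem, $\nu$ is the image of $\nu_0(dz)\,\one_{[0,1]}(t)dt$ under $(z,t)\mapsto tz$. The measure $\nu_0$ is carried by the same cones as $\nu$. It is a L\'evy measure, because $\int_0^1(1\wedge t^2y^2)dt\ge(1\wedge y^2)/3$. Let $(Z_j)$ be a Poisson process of intensity $\nu_0$, with independent marks $U_j$ uniform on $[0,1]$. By the L\'evy--It\^o construction, we may take
\begin{equation}\label{e:LI}
X=G+\lim_{a\to0}\Big(b_a+\sum_{\|Z_j\|_{HS}>a}U_jZ_j\Big),
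\end{equation}
where $G$ is an independent Gaussian matrix, the $b_a$ are deterministic, and the limit is in probability. For each $a>0$ the sum in (\ref{e:LI}) is finite, and the difference $X_a'$ between $X$ and this sum is independent of the marked points occurring in it.

\vspace{.15in}\noindent{\bf Proof of Theorem \ref{dens}:}

Let $\phi_a(y)=(1-a/y)_+$, with $\phi_a(0)=0$, and let $\Pi_a=\sum_j\phi_a(|Z_j|)$. Only points with $\|Z_j\|_{HS}>a$ contribute. Since $\phi_a(y)=\PP(U_1y>a)$, we have $\E\Pi_a=\Lambda(a)$.

Condition on $X_a'$ and on these points $Z_j$, and let $M$ be the conditional expectation of $\one_J(X)$. Since $U_jZ_j=\pm U_j|Z_j|$, Theorem \ref{main} (i) applies with coefficients $|Z_j|$. By monotonicity of the seminorm, its conclusion persists for the smaller matrices $a\,\phi_a(|Z_j|)^{1/2}$. Then (\ref{e:cs}) gives
$$a\,\tr(M\Pi_a)\le96\sqrt{NL\,\tr\,\Pi_a}\;|J|.$$
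Let $\Omega$ be any event determined by these points on which $\Pi_a\ge\theta I/2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{e:event}
\E\big[\one_\Omega\,\hat\mu_X(J)\big]\le\frac{192\sqrt{L\,\PP(\Omega)\,\tr_N\Lambda(a)}}{a\theta}\,|J|.
\end{equation}
Part (i) follows from (\ref{e:event}) and (\ref{e:cher}).

In the stable case, $\Lambda(a)=a^{-\alpha}\Sigma_\alpha/\alpha$. For $k\ge0$, set $\theta_k=2^{k+4}L$ and $a_k=(\alpha\theta_k)^{-1/\alpha}$, so that $\Lambda(a_k)=\theta_k\Sigma_\alpha\ge\theta_kI$. Let $\Omega_k$ be the event that $k$ is the first index with $\Pi_{a_k}\ge\theta_kI/2$. By (\ref{e:cher}), almost surely one of these events occurs, and for $k\ge1$,
$$\PP(\Omega_k)\le Ne^{-2^kL}\le e^{1-2^k}.$$
The last bound is trivially true for $k=0$. Summing (\ref{e:event}) over $k$,
$$\E\hat\mu_X(J)\le192\,\alpha^{1/\alpha}\sqrt{L\,\tr_N\Sigma_\alpha}\;|J|\sum_{k\ge0}\theta_k^{\frac1\alpha-\frac12}e^{(1-2^k)/2},$$
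which is (ii). \hfill$\Box$

\vspace{.15in}
Two more lemmas are needed for Theorem \ref{conc}. Fix a nondecreasing $C^1$ function $f:\R\to[0,1]$ whose derivative has compact support, and set
$$\Phi(Y)=\tr f(Y),\qquad V=96^2NrL.$$
The function $\Phi$ is nondecreasing and takes values in $[0,N]$. By interlacing, it changes by at most $r$ when an element of $\mathcal C_r$ is added to $Y$.

Let $z=(z_1,\dots,z_m)\in\mathcal C_r^m$, $X_z=A_0+\sum_jU_jz_j$, and $M=\E f'(X_z)$. The matrix $|z_j|^{1/2}M|z_j|^{1/2}$ has rank at most $r$, so its squared trace is at most $r$ times its squared Hilbert--Schmidt norm. By (\ref{e:g}), for every $A_0$,
\begin{equation}\label{e:infl}
\sum_j\Big(\tr\big(|z_j|\,\E f'(X_z)\big)\Big)^2\le V.
\end{equation}

\begin{lem}\label{outer}
Let $\Psi(z)=\E\Phi(X_z)$, and let $Z=(Z_1,\dots,Z_m)$ have independent coordinates in $\mathcal C_r$. Then $\E e^{\lambda(\Psi(Z)-\E\Psi(Z))}\le e^{\lambda^2V}$ for all $\lambda\in\R$.
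\end{lem}

\noindent{\bf Proof:} Let $\Psi_j(z)$ be the value of $\Psi$ when $z_j$ is replaced by $0$. The function $t\mapsto\E\Phi(A_0+tz_j+\sum_{k\ne j}U_kz_k)$ is monotone. Its value at $0$ is $\Psi_j(z)$, its mean over $[0,1]$ is $\Psi(z)$, and its increment over $[0,1]$ is $\tr(z_j\,\E f'(X_z))$. Hence, by (\ref{e:infl}), we have everywhere
$$\sum_j(\Psi-\Psi_j)^2\le V,\qquad|\Psi-\Psi_j|\le r.$$
Since $\Psi_j$ does not depend on $Z_j$, the modified logarithmic Sobolev inequality \cite[Theorem 6.6]{BLM} states that, for all real $\lambda$,
$${\rm Ent}\big(e^{\lambda\Psi}\big)\le\sum_j\E\Big[e^{\lambda\Psi}\,\chi\big(-\lambda(\Psi-\Psi_j)\big)\Big],\qquad\chi(y)=e^y-y-1.$$
As $\chi(y)\le y^2$ on $[-1,1]$, the right side is at most $\lambda^2V\,\E e^{\lambda\Psi}$ for $|\lambda|\le1/r$. Equivalently, $\lambda^{-1}\ln\E e^{\lambda\Psi}$ has derivative at most $V$ in this range, and the claim follows there by integration from $0$. For $|\lambda|>1/r$ it is trivial, because $|\lambda|N\le\lambda^2V$. \hfill$\Box$

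\begin{lem}\label{inner}
Let $K$ be the smallest integer with $4^K\ge6N^3$. For all $z\in\mathcal C_r^m$ and $\lambda\in\R$,
$$\E e^{\lambda(\Phi(X_z)-\Psi(z))}\le4e^{(K+1)\lambda^2V}.$$
\end{lem}

\noindent{\bf Proof:} Replacing some $U_j$ by $1-U_j$ and changing $A_0$, we may assume that $z_j=A_j\ge0$. We may also assume that these are not all zero and, as above, that $|\lambda|\le1$. Write $X=X_z$.

We first choose a reference matrix by maximizing a determinant, as in Lewis' lemma \cite{Lew}. Determinants and inverses are taken on the range of $\sum_{j\ge1}A_j$. Let $H=\sum_jh_jA_j$ have maximal determinant subject to $h_j\ge0$ and $\sum_jh_j^2\le1$. The gradient of $\ln\det H$ has coordinates $t_j=\tr(H^{-1}A_j)\ge0$. Comparing $h$ with the unit vector in the direction of $t$, the first order condition gives $(\sum_jt_j^2)^{1/2}\le\sum_jh_jt_j\le N$. Therefore
\begin{equation}\label{e:lewis}
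\sum_j\big\|H^{-1/2}A_jH^{-1/2}\big\|^2\le N^2.
\end{equation}
Moreover, by (\ref{e:infl}) with $A_0+tH$ in place of $A_0$,
\begin{equation}\label{e:shift}
\E\Phi(X+H)-\E\Phi(X)=\int_0^1\sum_jh_j\,\tr\big(A_j\,\E f'(X+tH)\big)\,dt\le\sqrt V.
\end{equation}

Next we reveal the binary digits of the $U_j$, one level at a time. Write $U_j=\frac12+\sum_{k\ge1}2^{-k-1}\eps_{jk}$, with independent symmetric signs. Let $\mathcal F_k$ be generated by the signs of level at most $k$, and set
$$Y_k=\E[X\,|\,\mathcal F_k],\qquad\Phi_k=\E[\Phi(X+H)\,|\,\mathcal F_k].$$
Given $\mathcal F_k$, the matrix $X$ has the law of $Y_{k-1}+\sum_jU_j'\,2^{-k}\eps_{jk}A_j$, with new uniform variables $U_j'$. So Lemma \ref{outer} applies to $\Phi_k$ conditionally on $\mathcal F_{k-1}$, with $Z_j=2^{-k}\eps_{jk}A_j$. By iteration,
\begin{equation}\label{e:mart}
\E e^{\lambda(\Phi_K-\Phi_0)}\le e^{K\lambda^2V}.
\end{equation}

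The remainder $R=X-Y_K$ is independent of $\mathcal F_K$. It is a combination of the $A_j$ with independent symmetric coefficients bounded by $2^{-K-1}$. Condition on their absolute values and use (\ref{e:tail}) and (\ref{e:lewis}). The event $\Omega=\{-H/2\le R\le H/2\}$ then satisfies
$$\PP(\Omega^c)\le2N\exp\big\{-4^K/(2N^2)\big\}\le e^{-N}.$$
If $R$ and an independent copy $R'$ both lie between $-H/2$ and $H/2$, then $X\le Y_K+R'+H$. Averaging over $R'$, we find that on $\Omega$,
$$\Phi(X)\le\Phi_K+Ne^{-N}\le\Phi_K+1.$$
For $0\le\lambda\le1$, it follows from (\ref{e:shift}) and (\ref{e:mart}) that
$$\E e^{\lambda(\Phi(X)-\Psi(z))}\le e^N\PP(\Omega^c)+e^{\lambda(1+\sqrt V)+K\lambda^2V}\le4e^{(K+1)\lambda^2V},$$
where we used $\lambda(1+\sqrt V)\le2\lambda\sqrt V\le1+\lambda^2V$. For $-1\le\lambda<0$, the same argument applies with $X-H$ in place of $X+H$. \hfill$\Box$

\vspace{.15in}\noindent{\bf Proof of Theorem \ref{conc}:}

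In case (i), apply Lemma \ref{inner} conditionally on $Z$, and then Lemma \ref{outer}. This gives
\begin{equation}\label{e:mgf}
\E e^{\lambda(\Phi(X)-\E\Phi(X))}\le4e^{(K+2)\lambda^2V},\qquad\lambda\in\R.
\end{equation}
The function $\Phi$ is bounded and continuous, and the bound does not depend on $m$, so (\ref{e:mgf}) is preserved under convergence in law. In case (ii), we have (\ref{e:LI}) with $G=0$, and each Poisson sum there is a limit in law of sums as in (i), by binomial approximation. Hence (\ref{e:mgf}) holds in both cases.

By bounded pointwise convergence, (\ref{e:mgf}) extends to $f=\one_{(x,\infty)}$ and $f=\one_{[x,\infty)}$. Chernoff's bound then gives, for every $x$,
$$\PP\big(|F_X(x)-\E F_X(x)|\ge\delta/2\big)\le8\exp\Big\{-\frac{N^2\delta^2}{16(K+2)V}\Big\},$$
and likewise for $F_X(x-)$.

Let $n=\lceil2/\delta\rceil\le3/\delta$ and $x_k=\inf\{x:\E F_X(x)\ge k/n\}$, $1\le k<n$. By monotonicity, $\sup_x|F_X(x)-\E F_X(x)|$ exceeds by at most $1/n$ the largest of the deviations at the points $x_k$ and $x_k-$. A union bound over these at most $6/\delta$ deviations gives (\ref{e:conc}), since $(K+2)V\le CNrL^2$. \hfill$\Box$

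\end{document}
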